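\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\Var}{Var}

\title{\bf Normal Modes and Exact Rigidity Bounds \\ for Random Matrix Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the harmonic approximation, the $k$-th normal mode of a Gaussian random
matrix spectrum has stiffness $k$. We turn this approximation into an
inequality for every size $N$ and every $\beta\ge0$: the Poincar\'e inequality
of the ensemble holds with the $k$-th mode damped by exactly $1/k$, provided
that the modes are evaluated at the actual positions of the eigenvalues. It
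follows that the total variance of the ordered eigenvalues is at most the
harmonic value $1+\frac12+\dots+\frac1N$. This bound persists when an arbitrary
symmetric convex function is added to the potential. For such potentials and
$\beta\ge1$, the whole covariance matrix is at most an absolute constant times
the harmonic one. This bounds the variance of every level, from the bulk to the
edge, with no smoothness assumption. For the circular ensembles we prove the
same matrix inequality with constant one, for all $N$ and $\beta>0$.
\end{abstract}

\section{Introduction}

The eigenvalues of a random matrix repel each other like charges on a line, and
they form a sequence so rigid that Dyson called it a crystal \cite{dyson}.
Andersen, Jackson and Pedersen \cite{ajp} proposed to explain this rigidity
through the vibrations of the crystal. They expanded the energy to second order
about its minimum. The normal modes are then polynomials evaluated at the
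equilibrium positions, and the stiffness of the $k$-th mode is proportional to
$k$ (see also \cite{calogero}). Summing the amplitudes $1/k$ produces the
logarithms characteristic of random matrices. The expansion becomes exact as
$\beta\to\infty$ \cite{de}. At $\beta=1,2,4$, however, a level spacing
fluctuates by an amount comparable to its mean, and there is no small parameter.

Rigorous work on rigidity has followed other routes. Convexity gives a
Poincar\'e inequality, whose best constant was identified by Chafa\"{\i} and
Lehec \cite{cl}. It holds for all $N$ and all uniformly convex potentials. But
it treats every mode as if it were the softest, and so it overestimates the
total variance of the eigenvalues by a factor $N/\log N$. Much finer estimates
come from determinantal formulae \cite{gustavsson,dallaporta}, sparse matrix
models \cite{lr,nv} and loop equations \cite{bey,bmp}. These require special or
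smooth potentials, and their conclusions are asymptotic or contain unspecified
constants. On the circle, the mode amplitudes make up the power spectrum of the
levels \cite{relano}, for which exact formulae are available at $\beta=1,2,4$
\cite{rk,fw}.

Our aim is to show that the linear normal mode spectrum bounds the fluctuations
at every temperature and every $N$, with no error term. The new ingredient is to
let the modes move with the eigenvalues. The results are stated in section 2 and
proved in sections 3 to 6.

\section{Normal Modes at Finite Temperature}

Let $\beta\ge0$. The Gaussian ensemble is the probability measure $\mu$ on the
chamber $\Omega=\{x_1<\dots<x_N\}$ with density proportional to $e^{-W}$, where
\begin{equation}
 W(x)=\frac12|x|^2-\beta\sum_{i<j}\log(x_j-x_i)\ .
\end{equation}
The variables of \cite{ajp} are $x_i/\sqrt{\beta N}$. For $x\in\Omega$, apply
the Gram--Schmidt procedure in $\R^N$ to the vectors
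\begin{equation}\label{powers}
 (1,\dots,1),\quad(x_1,\dots,x_N),\quad\dots,\quad(x_1^{N-1},\dots,x_N^{N-1})\ ,
\end{equation}
and call the resulting orthonormal basis $q_1(x),\dots,q_N(x)$.

For $\beta>0$, the minimum $x^0$ of $W$ is $\sqrt\beta$ times the vector of
zeros of the $N$-th Hermite polynomial. The Hessian $C=\nabla^2W(x^0)$ does not
depend on $\beta$, and the result of \cite{calogero,ajp} reads
\begin{equation}
 C\,q_k(x^0)=k\,q_k(x^0)\ ,\qquad k=1,\dots,N\ .
\end{equation}
The harmonic approximation replaces the covariance matrix of $x$ by $C^{-1}$.
Its trace is $H_N$, where $H_k=1+\frac12+\dots+\frac1k$.

Call $F:\R^N\to\R$ \emph{admissible} if it is locally Lipschitz and both $F$ and
$|\nabla F|$ are square integrable for the measure under discussion. No symmetry
is required, so that each $x_i$ is admissible.

\begin{theorem}\label{main}
For every $N\ge1$, every $\beta\ge0$ and every admissible $F$,
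\begin{equation}\label{poincare}
 \Var_\mu F\ \le\ \sum_{k=1}^N\frac1k\,\E_\mu\big(q_k(x)\cdot\nabla F(x)\big)^2\ .
\end{equation}
\end{theorem}

Replacing every $1/k$ by $1$ gives back the Poincar\'e inequality of \cite{cl}.
Equality holds in (\ref{poincare}) for the shift $F=\sum x_i$ and for the
breathing mode $F=\sum_{i<j}(x_i-x_j)^2$. For each fixed $\beta>0$, none of the
weights $1/k$ can be lowered to a smaller number independent of $N$.

The linear spectrum also controls every more strongly confined gas. Let
$U:\R^N\to(-\infty,\infty]$ be convex, symmetric under permutations, and finite
on a nonempty open set. Let $\nu$ be the probability measure proportional to
$e^{-U}\mu$. We write $D$ for the covariance matrix of $x$ under $\nu$, and
$\omega_1\ge\dots\ge\omega_N$ for its eigenvalues. The choice $U=0$ is allowed.

\begin{theorem}\label{convex}
Let $N\ge1$, $\beta\ge0$ and $U$ be as above. There is a random orthonormal
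basis $\tilde q_1,\dots,\tilde q_N$, defined jointly with $x\sim\nu$, such that
$\Var_\nu F\le\sum_kk^{-1}\E(\tilde q_k\cdot\nabla F(x))^2$ for all admissible
$F$. Moreover
\begin{equation}\label{kyfan}
 \omega_1+\dots+\omega_k\le H_k\quad(1\le k\le N)\ ,
 \qquad\mbox{and in particular}\qquad
 \sum_{i=1}^N\Var_\nu x_i\le H_N\ .
\end{equation}
\end{theorem}

For example, consider the density proportional to
$\prod|y_i-y_j|^\beta\exp(-\beta N\sum V(y_i))$, where $\beta,\kappa>0$ and
$V(y)-\kappa y^2/2$ is convex. The ordered levels then satisfy
\begin{equation}
 \sum_{i=1}^N\Var y_i\le\frac{H_N}{\beta\kappa N}\ .
\end{equation}
The potential may depend on $N$ and may have corners or hard walls. For $U=0$,
the ratio of the two sides of the last inequality in (\ref{kyfan}) tends to one
as $N\to\infty$ at any fixed $\beta>0$. It also tends to one as
$\beta\to\infty$ at fixed $N$.

At the cost of a constant factor, we can bound each mode and each level
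separately.

\begin{theorem}\label{local}
There is an absolute constant $K$ such that, for all $N\ge2$, $\beta\ge1$ and
$U$ as above, $D\le KC^{-1}$ as quadratic forms. Furthermore, with
$\hat\imath=\min(i,N+1-i)$,
\begin{equation}\label{levels}
 \omega_k\le\frac Kk\ ,\qquad
 \Var_\nu x_i\le K\,\frac{\log(2\hat\imath)}{N^{1/3}\,\hat\imath^{\,2/3}}\ .
\end{equation}
\end{theorem}

The second bound has the order of the true fluctuations of the Gaussian unitary
ensemble \cite{gustavsson}, including the Tracy--Widom scale at the edge.

On the circle no constant is lost. The circular ensemble has density
proportional to $\prod_{j<l}|e^{i\theta_j}-e^{i\theta_l}|^\beta$. Starting from
a uniformly chosen eigenvalue, list the angles as
$\theta_1<\dots<\theta_N<\theta_1+2\pi$, and subtract their mean so that
$\sum\theta_j=0$. The displacements and the normal coordinates are
\begin{equation}
 u_j=\theta_j-\frac{2\pi}N\Big(j-\frac{N+1}2\Big)\ ,\qquad
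 \alpha_k=\frac1{\sqrt N}\sum_{j=1}^Ne^{2\pi ijk/N}u_j\ .
\end{equation}

\begin{theorem}\label{circle}
For all $N\ge2$ and $\beta\ge0$, the variables $\alpha_1,\dots,\alpha_{N-1}$ are
centred and orthogonal, and
\begin{equation}\label{infrared}
 \E|\alpha_k|^2\le\frac1{\varepsilon_k}\ ,\qquad
 \varepsilon_k=\Big(\frac\beta2+\frac1N\Big)k(N-k)\ .
\end{equation}
\end{theorem}

The Hessian of the circular energy at equally spaced angles has the eigenvalues
$\frac\beta2k(N-k)$, with plane waves as eigenvectors. For $\beta>0$, every mode
therefore fluctuates less than the harmonic approximation predicts.

\section{The Variance Inequality for Finite $N$}

We identify functions on $\Omega$ with symmetric functions on $\R^N$. The
generator of Dyson's Brownian motion is $\cL=\cL_0+\cL_1$, with
\begin{equation}
 \cL_0=\Delta-x\cdot\nabla\ ,\qquad
 \cL_1=\beta\sum_{i<j}\frac{\partial_i-\partial_j}{x_i-x_j}\ .
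\end{equation}
Its polynomial eigenfunctions are well known \cite{lassalle,cl}. We derive the
few facts that we need.

Let ${\cal P}_n$ be the space of symmetric polynomials of degree at most $n$.
For $f\in{\cal P}_n$, the polynomial $(\partial_i-\partial_j)f$ is divisible by
$x_i-x_j$. Hence $\cL f+nf\in{\cal P}_{n-1}$. For admissible $F$ we have
\begin{equation}\label{parts}
 \E[\nabla F\cdot\nabla f]=-\E[F\,\cL f]\ .
\end{equation}
To justify this, integrate by parts with $F$ multiplied by
\[
 \chi_\epsilon(x)=\big(1-\chi(\epsilon|x|)\big)\prod_i\chi\big((x_{i+1}-x_i)/\epsilon\big)\ ,
\]
where $\chi$ is smooth, vanishes below $1$ and equals one above $2$. By the
divisibility just noted, $\nabla\chi_\epsilon\cdot\nabla f$ is bounded by a
polynomial independent of $\epsilon\le1$. It tends to zero pointwise, so
dominated convergence gives (\ref{parts}).

In particular $\cL$ is symmetric on symmetric polynomials. It therefore acts as
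$-n$ on the orthogonal complement of ${\cal P}_{n-1}$ in ${\cal P}_n$. Let $F_n$
be the projection of $F$ on this complement. Symmetric polynomials are dense in
$L^2(\mu)$, because the symmetrised measure has Gaussian tails. Thus
$\Var F=\sum_{n\ge1}\|F_n\|^2$.

Fix $r\ge1$ and put $G=F_1+\dots+F_r$. By (\ref{parts}),
\begin{equation}\label{energy}
 \E[\nabla F\cdot\nabla G]=\E|\nabla G|^2=\sum_{n\le r}n\|F_n\|^2\ .
\end{equation}
Now $G$ is a polynomial in the power sums $\sigma_l=\sum_ix_i^l$ with $l\le r$.
So
\[
 \partial_iG=\sum_{l\le r}l\,\frac{\partial G}{\partial\sigma_l}\,x_i^{l-1}\ ,
\]
with coefficients that do not depend on $i$. This is the essential point. The
dimension of ${\cal P}_r$ is very large, but \emph{at each point $x$ the
gradients of all its elements lie in the span of the $q_k(x)$ with $k\le r$}.

Let $\Pi_r(x)$ be the orthogonal projection on this span. Then
$\nabla F\cdot\nabla G=\Pi_r\nabla F\cdot\nabla G$, and the Cauchy--Schwarz
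inequality in (\ref{energy}) gives
\begin{equation}\label{partial}
 \sum_{n\le r}n\|F_n\|^2\ \le\ \E|\Pi_r\nabla F|^2
 =\sum_{k\le\min(r,N)}\E(q_k\cdot\nabla F)^2\ .
\end{equation}
This holds for all $r$. Summation by parts shows that, for every nonnegative
nonincreasing function $\psi$,
\begin{equation}\label{master}
 \sum_{n\ge1}\psi(n)\,n\|F_n\|^2\ \le\ \sum_{k=1}^N\psi(k)\,\E(q_k\cdot\nabla F)^2\ .
\end{equation}
The choice $\psi(n)=1/n$ proves Theorem \ref{main}. \hfill$\Box$

\medskip
Improving a Poincar\'e inequality by controlling the low-degree part of a
function is the spectral approach to superconcentration of Chatterjee
\cite{chatterjee}. The spaces spanned by gradients of low-degree invariants also
appear in statistical orbit recovery \cite{fan}.

\paragraph{Sharpness.}
Fix $\beta>0$ and $k$, and take $F=\sum_iT_k(x_i/\sqrt{2\beta N})$, with $T_k$
the Chebyshev polynomial of the first kind. The polynomials $T_k'/k$ are
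orthonormal for the semicircle law. Hence, as $N\to\infty$,
$\E(q_l\cdot\nabla F)^2\to\delta_{kl}k^2/2\beta$ for $l\le k$, while this
quantity vanishes for $l>k$. By \cite{johansson}, $F$ is asymptotically Gaussian
with variance $k/2\beta$. So the weight $1/k$ cannot be lowered.

Next let $\rho(y)=\sqrt{2-y^2}/\pi$. A bulk level near $\sqrt{\beta N}\,y$ is
asymptotically Gaussian with variance $\log N/(\pi^2N\rho(y)^2)$ \cite{bmp}.
Since $\int\!\dd y/\rho(y)=\pi^2$, Fatou's lemma gives
$\sum_i\Var x_i\ge(1-o(1))\log N$. Sharpness at fixed $N$ follows in the same
way, because $x-x^0$ tends to a Gaussian vector with covariance $C^{-1}$ as
$\beta\to\infty$ \cite{de}.

\paragraph{Dynamics and eigenvectors.}
Take $\psi(n)=(1-e^{-nt})/n$ and $F=x_i$ in (\ref{master}), and sum over $i$.
The stationary Dyson Brownian motion then satisfies
\begin{equation}
 \E|x(t)-x(0)|^2\le2\sum_{k=1}^N\frac{1-e^{-kt}}k\ ,
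\end{equation}
and the right side is again the value for the harmonic crystal.

Next let $M$ and $M'$ be jointly Gaussian real symmetric or complex Hermitian
matrices, each with density proportional to $\exp(-{\rm tr}\,M^2/2)$, and with
correlation $s\in[0,1]$. Let $v_i$ and $v_i'$ be their ordered unit
eigenvectors. On spectral functions $\cL$ is the Ornstein--Uhlenbeck generator,
so $\E[\nabla F(M)\cdot\nabla F(M')]=\sum_nns^{n-1}\|F_n\|^2$. The gradient of
the $i$-th eigenvalue is $v_iv_i^*$. Hence $\psi(n)=s^{n-1}$ gives
\begin{equation}
 \sum_{i=1}^N\E|\langle v_i,v_i'\rangle|^2\le1+s+\dots+s^{N-1}\ ,
\end{equation}
with equality at $s=0$ and $s=1$.

\section{Convex Confinement}

We transfer Theorem \ref{main} from $\mu$ to $\nu$ by a contraction.

\begin{proposition}\label{contraction}
There is a $1$-Lipschitz map $T:\R^N\to\R^N$ which carries $\mu$ to $\nu$.
Moreover $\E_\nu(x_j-x_i)\le\E_\mu(x_j-x_i)$ for $i<j$.
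\end{proposition}

For $\beta=1,2,4$ such a map can be obtained from Caffarelli's theorem
\cite{caffarelli} on the space of matrices. For general $\beta$ we use the heat
flow method of Kim and Milman \cite{km}. It requires us to show that Dyson's
Brownian motion preserves log-concavity.

For $x\in\Omega$ and $0\le k<N$, put
\begin{equation}
 S_k(x)=\sum_{i>k}x_i\ ,\qquad b_k(x)=\beta\sum_{j\le k<i}\frac1{x_i-x_j}\ .
\end{equation}
Each $b_k$ is convex. Write $z\prec w$ if $S_0(z)=S_0(w)$ and
$S_k(z)\le S_k(w)$ for all $k$. Symmetric convex functions are nondecreasing for
this order, which is majorisation.

\begin{lemma}\label{comparison}
Let $c\ge0$, and let $z(s)$ and $w(s)$ be $C^1$ paths in $\Omega$ with
$S_0(z(s))=S_0(w(s))$. Suppose that, for all $k$,
\[
 \frac{{\rm d}}{{\rm d}s}S_k(z)=b_k(z)-cS_k(z)\ ,\qquad
 \frac{{\rm d}}{{\rm d}s}S_k(w)\ge b_k(w)-cS_k(w)\ .
\]
If $z(0)\prec w(0)$, then $z(s)\prec w(s)$ for all $s\ge0$.
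\end{lemma}

\begin{proof}
Use the $S_l$ as coordinates, so that
$\partial/\partial S_l=\partial_{l+1}-\partial_l$ for $l\ge1$. For $l>k$ and for
$1\le l<k$ respectively, $\partial b_k/\partial S_l$ equals
\[
 \beta\sum_{j\le k}\Big[\frac1{(x_l-x_j)^2}-\frac1{(x_{l+1}-x_j)^2}\Big]
 \quad\mbox{and}\quad
 \beta\sum_{i>k}\Big[\frac1{(x_i-x_{l+1})^2}-\frac1{(x_i-x_l)^2}\Big]\ .
\]
Both are nonnegative. Since $\Omega$ is convex, the vector
$d=(S_k(w)-S_k(z))_{k\ge1}$ satisfies $d'\ge A(s)d$, where $A(s)$ is continuous
and has nonnegative off-diagonal entries. Hence $d$ stays nonnegative.
\end{proof}

\begin{proof}[Proof of Proposition \ref{contraction}]
\emph{Reduction.} By the Arzel\`a--Ascoli theorem, a weak limit of $1$-Lipschitz
images of $\mu$ is again such an image. For large $n$ the functions
$\inf_y(U(y)+n|x-y|)$ are symmetric, convex and Lipschitz. They have a common
affine minorant and increase almost everywhere to $U$. By dominated convergence
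we may therefore assume that $U$ is Lipschitz, with constant $\Lambda$ say.

Let ${\cal G}$ be the set of functions $e^{-V}$ with $V$ symmetric, convex and
$\Lambda$-Lipschitz on $\R^N$. The density $f={\rm d}\nu/{\rm d}\mu$ belongs to
${\cal G}$. We claim that $f_t=\sum_ne^{-nt}f_n$ does too, where $f_n$ are the
projections of section 3.

\emph{The two parts of the generator preserve ${\cal G}$.} For the
Ornstein--Uhlenbeck semigroup $e^{s\cL_0}$ this follows from Pr\'ekopa's theorem
\cite{bl}. The operator $\cL_1$ generates the flow $\Phi_s$ of
$\dot x_i=\beta\sum_{j\ne i}(x_i-x_j)^{-1}$. This is the gradient flow of the
convex function $W-|x|^2/2$. It stays in $\Omega$, is $1$-Lipschitz, and
satisfies
\begin{equation}\label{growth}
 |\Phi_sx|^2=|x|^2+\beta N(N-1)s\ .
\end{equation}
Let $x^*$ denote the increasing rearrangement of $x$. Take $z=ax+(1-a)y$ with
$0<a<1$, where each of $x,y,z$ has distinct coordinates. Then
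$z^*\prec ax^*+(1-a)y^*$. By convexity of the $b_k$, Lemma \ref{comparison}
applies with $c=0$ and gives
\[
 \Phi_sz^*\prec a\,\Phi_sx^*+(1-a)\,\Phi_sy^*\ .
\]
If $V$ is symmetric and convex, it follows that $V(\Phi_sx^*)$, extended by
continuity, is convex on $\R^N$. So composition with $\Phi_s$ preserves
${\cal G}$.

\emph{Their sum preserves ${\cal G}$.} Consider the Markov kernels
$Q_m=(e^{t\cL_0/m}e^{t\cL_1/m})^m$ on $\overline\Omega$. Both $\cL_0$ and
$\cL_1$ act on the finite-dimensional spaces ${\cal P}_n$. By the Lie product
formula, $Q_mg\to e^{t\cL}g$ for every symmetric polynomial $g$.

For $h=e^{|x|^2/4}$, a Gaussian integral gives $e^{s\cL_0}h\le e^{Ns}h$. With
(\ref{growth}), this bounds $Q_mh(x)$ uniformly in $m$. By the method of
moments, $Q_m(x,\cdot)$ converges weakly to a kernel $Q(x,\cdot)$, and
$Q_mf\to Qf$ pointwise. Hence $Qf\in{\cal G}$. The measure $\mu Q$ has the same
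symmetric moments as $\mu$, so it equals $\mu$. Thus $Q$ is a contraction of
$L^2(\mu)$ which agrees with $e^{t\cL}$ on symmetric polynomials. Therefore
$f_t=Qf$, and the claim is proved.

\emph{The map.} Write $f_t=e^{-U_t}$ and $\nu_t=f_t\mu$. By (\ref{partial}), the
series for $f_t$ converges in $L^2(\mu)$ together with its gradient. For
Lipschitz $g$, equation (\ref{parts}) therefore gives
\begin{equation}\label{continuity}
 \frac{{\rm d}}{{\rm d}t}\int g\dd\nu_t=-\E_\mu[\nabla g\cdot\nabla f_t]
 =\int\nabla g\cdot\nabla U_t\dd\nu_t\ .
\end{equation}
Also $\nu_0=\nu$, and $f_t\to1$ in $L^2(\mu)$ as $t\to\infty$. Symmetry and
convexity imply $\partial_jU_t\ge\partial_iU_t$ on $\Omega$ for $i<j$. Taking
$g=x_j-x_i$ proves the second assertion of the proposition.

Equation (\ref{continuity}) is a continuity equation with a bounded velocity
field. By the superposition principle \cite[Theorem 8.2.1]{ags}, there is a
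random absolutely continuous path $(\gamma_t)_{0\le t\le\tau}$ with marginals
$\nu_t$ and with $\dot\gamma_t=\nabla U_t(\gamma_t)$ for almost every $t$. The
gradient exists at these points because $\nu_t$ has a density.

Gradients of convex functions are monotone, so the distance between any two such
paths is nondecreasing. Hence $\gamma_0=T_\tau(\gamma_\tau)$ for a $1$-Lipschitz
map $T_\tau$, which extends to $\R^N$ by Kirszbraun's theorem. As
$\tau\to\infty$, $\nu_\tau\to\mu$ in total variation. The image of $\mu$ under
$T_\tau$ thus tends to $\nu$, and a subsequential limit of the $T_\tau$ is the
required map.
\end{proof}

\begin{proof}[Proof of Theorem \ref{convex}]
Let $J$ be the Jacobian matrix of $T$. Since $\nu$ has a density, the chain rule
holds for $F\circ T$ almost everywhere. Theorem \ref{main} gives
\[
 \Var_\nu F\le\E_\mu\big[(\nabla F\circ T)\cdot B\,(\nabla F\circ T)\big]\ ,\qquad
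 B=J\Big(\sum_k\frac1k\,q_kq_k^{\sf T}\Big)J^{\sf T}\ .
\]
As $\|J\|\le1$, the $k$-th largest eigenvalue of $B$ is at most $1/k$. We take
the $\tilde q_k$ to be the ordered eigenvectors of $B$.

Now let $v_1,\dots,v_k$ be orthonormal, and put
$w_l=\E\sum_a(\tilde q_l\cdot v_a)^2$. Then $0\le w_l\le1$ and $\sum_lw_l=k$.
Therefore $\sum_a\Var_\nu(v_a\cdot x)\le\sum_lw_l/l\le H_k$, which is
(\ref{kyfan}).
\end{proof}

\section{Individual Modes and Individual Levels}

We now prove Theorem \ref{local}. In this section $\beta\ge1$, and $K$ denotes
absolute constants. We use two known facts about the Gaussian ensemble with
$n\ge2$ levels. The classical estimates for Hermite zeros \cite{szego} give,
with absolute constants,
\begin{equation}\label{zeros}
 x^0_{l+1}-x^0_l\asymp\sqrt\beta\,n^{-1/6}l^{-1/3}\quad(1\le l\le n/2)\ ,\qquad
 x^0_1\le-\sqrt{2\beta n}+K\sqrt\beta\,n^{-1/6}\ .
\end{equation}
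Ledoux and Rider \cite[Theorem 1]{lr} proved that
$\mathbb{P}(x_n\ge\sqrt{2\beta n}\,(1+\epsilon))\le K\exp(-\beta n\epsilon^{3/2}/K)$
for $\beta\ge1$ and $0<\epsilon\le1$. Integrate this, and treat the range
$\epsilon>1$ by the Cauchy--Schwarz inequality and $\E|x|^2\le\beta n^2$. The
mean $m=\E_\mu x$ is then seen to satisfy
\begin{equation}\label{edge}
 -m_1=m_n\le\sqrt{2\beta n}+K\sqrt\beta\,n^{-1/6}\ .
\end{equation}

\paragraph{Mean positions.}
Integration by parts gives $\E_\mu\nabla W=0$. With Jensen's inequality this
yields $S_k(m)=\E b_k\ge b_k(m)$. Apply Lemma \ref{comparison} with $c=1$, with
$w(s)=m$, and with $z(s)$ the gradient flow of $W$ started at $m$. Since
$z(s)\to x^0$, we obtain $x^0\prec m$. For $2p\le n$ it follows that
\[
 p\,(m_1+m_{p+1})\le\sum_{i\le2p}m_i\le\sum_{i\le2p}x^0_i\le2p\,x^0_{2p}\ .
\]
By (\ref{zeros}) and (\ref{edge}),
\begin{equation}\label{averagegap}
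 m_{p+1}-m_1\le2(x^0_{2p}-m_1)\le K\sqrt\beta\,n^{-1/6}p^{2/3}\ .
\end{equation}

\paragraph{Single spacings.}
We pass from this average to a single spacing by monotonicity in the number of
levels, an idea used for Dyson's Brownian motion by Tsai \cite{tsai}. Return to
$N$ levels. Let $l\le N/2$, $n=N-l+1$ and $1\le a\le l$. Under $\mu$, condition
on all levels outside the block $l-a+1,\dots,l-a+n$.

The conditioned levels exert a convex potential, with hard walls, on the $n$
levels of the block. The spacing $x_{l+1}-x_l$ is the $a$-th spacing of the
block. By Proposition \ref{contraction} its mean is at most $m_{a+1}-m_a$, where
$m$ refers to $n$ levels. Average over $a\le p=\lceil l/2\rceil$ and use
(\ref{averagegap}). With Proposition \ref{contraction} once more, we find
\[
 \E_\nu(x_{l+1}-x_l)\le\E_\mu(x_{l+1}-x_l)\le K\sqrt\beta\,N^{-1/6}l^{-1/3}
 \le K(x^0_{l+1}-x^0_l)\ .
\]
Reflection symmetry of $\mu$ covers $l>N/2$. A positive log-concave variable $g$
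satisfies $\E g^2\le2(\E g)^2$. Minkowski's inequality now gives
\begin{equation}\label{distances}
 \E_\nu(x_j-x_i)^2\le K(x^0_j-x^0_i)^2\qquad\mbox{for all }i<j\ .
\end{equation}

\paragraph{The covariance matrix.}
Since $U$ is convex, the Brascamp--Lieb inequality \cite{bl} gives
$v\cdot Dv\le\E_\nu[v\cdot(\nabla^2W)^{-1}v]$. Here
\[
 w\cdot\nabla^2W(x)\,w=|w|^2+\beta\sum_{i<j}\frac{(w_i-w_j)^2}{(x_i-x_j)^2}\ .
\]
Put $u=C^{-1}v$ and apply the Cauchy--Schwarz inequality to the terms of
$v\cdot w=u\cdot Cw$. This shows that
\[
 v\cdot(\nabla^2W)^{-1}v=\sup_{w\ne0}\frac{(v\cdot w)^2}{w\cdot\nabla^2W\,w}
 \le|u|^2+\beta\sum_{i<j}\frac{(u_i-u_j)^2}{(x^0_i-x^0_j)^2}\,
 \frac{(x_i-x_j)^2}{(x^0_i-x^0_j)^2}\ .
\]
By (\ref{distances}), the expectation of the right side is at most
$Ku\cdot Cu=Kv\cdot C^{-1}v$. Thus $D\le KC^{-1}$, and $\omega_k\le K/k$.

It remains to bound $(C^{-1})_{ii}=\sup_ww_i^2/(w\cdot Cw)$. By symmetry we may
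take $i\le(N+1)/2$. Let $R$ be the largest integer with $2^R\le N/2$. For
$0\le r\le R$, let $a_r$ be the average of $w$ over
$I_r=\{i,\dots,i+2^r-1\}$. Let $E_r$ be the contribution to $w\cdot Cw$ of the
pairs in $I_r\times(I_{r+1}\setminus I_r)$. These sets of pairs are disjoint.

By (\ref{zeros}), the points $x^0_j$ with $j\in I_{r+1}$ span a length of at
most $K\sqrt\beta\,N^{-1/6}2^r(i+2^r)^{-1/3}$. Jensen's inequality, applied to
the $4^r$ pairs, gives
\[
 (a_{r+1}-a_r)^2\le KN^{-1/3}(i+2^r)^{-2/3}E_r\ .
\]
We also have $a_R^2\le4|w|^2/N$ and $w_i=a_0$. The Cauchy--Schwarz inequality
yields
\[
 (C^{-1})_{ii}\le\frac4N+KN^{-1/3}\sum_{r\ge0}(i+2^r)^{-2/3}
 \le K\frac{\log(2i)}{N^{1/3}i^{2/3}}\ .
\]
This completes the proof of Theorem \ref{local}. \hfill$\Box$

\section{The Circular Ensembles and the Number Variance}

The centred angles range over the simplex $\theta_1<\dots<\theta_N<\theta_1+2\pi$
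in the hyperplane $\sum\theta_j=0$. Their law is invariant under the relabelling
\[
 \tau\theta=(\theta_2,\dots,\theta_N,\theta_1+2\pi)-\frac{2\pi}N(1,\dots,1)\ .
\]
Say that $F$ has wave number $k$ if $F\circ\tau=e^{-2\pi ik/N}F$. Functions with
different wave numbers modulo $N$ are orthogonal. Since $\tau$ permutes the
$u_j$ cyclically, $\alpha_k$ has wave number $k$. As $|\nabla\alpha_k|=1$,
Theorem \ref{circle} follows from the next statement.

\begin{proposition}
If $F$ is Lipschitz and has wave number $k$, with $0<k<N$, then
$\varepsilon_k\E|F|^2\le\E|\nabla F|^2$. The constant $\varepsilon_k$ is optimal
for every $N$ and $\beta$.
\end{proposition}

\begin{proof}
Put $z_j=e^{i\theta_j}$. For integers $\lambda_1\ge\dots\ge\lambda_N$, let
$m_\lambda$ be the monomial symmetric function of the $z_j$. It has wave number
$\sum\lambda_j$. The span of the $m_\lambda$ is an algebra closed under
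conjugation. It separates the points of the closed simplex, because two
different ordered lifts of the same points $z_j$ have different sums. It is
therefore dense.

The generator is Sutherland's operator \cite{sutherland},
\[
 \cL=\Delta+\frac\beta2\sum_{j<l}\cot\frac{\theta_j-\theta_l}2\,(\partial_j-\partial_l)\ ,
\]
with the Laplacian taken in the hyperplane. Equation (\ref{parts}) holds for
$f=m_\lambda$, with the same proof. For $a>b$, the operator
$-\cot\frac{\theta_j-\theta_l}2\,(\partial_j-\partial_l)$ maps
$z_j^az_l^b+z_j^bz_l^a$ to
\[
 (a-b)\Big(z_j^az_l^b+z_j^bz_l^a+2\sum_{0<r<a-b}z_j^{a-r}z_l^{b+r}\Big)\ .
\]
Hence $-\cL m_\lambda$ equals $E_\lambda m_\lambda$ plus a combination of the
finitely many $m_{\lambda'}$ with $\lambda'$ strictly majorised by $\lambda$,
where
\[
 E_\lambda=\sum_{j<l}\Big[\frac{(\lambda_j-\lambda_l)^2}N+\frac\beta2(\lambda_j-\lambda_l)\Big]
 \ge\Big(\frac\beta2+\frac1N\Big)\sum_{r=1}^{N-1}(\lambda_r-\lambda_{r+1})\,r(N-r)\ .
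\]
The function $r(N-r)$ is subadditive on the integers modulo $N$, and
$\sum_rr(\lambda_r-\lambda_{r+1})\equiv\sum\lambda_j$. So
$E_\lambda\ge\varepsilon_k$ whenever $\sum\lambda_j\equiv k$.

The functions of wave number $k$ therefore have an orthonormal basis of
eigenfunctions $f_a$ of $-\cL$, with eigenvalues $E_a\ge\varepsilon_k$. By
(\ref{parts}) the fields $\nabla f_a/\sqrt{E_a}$ are orthonormal. Bessel's
inequality gives
\[
 \E|\nabla F|^2\ge\sum_aE_a\,|\E F\bar f_a|^2\ge\varepsilon_k\E|F|^2\ .
\]
Equality holds for the $k$-th elementary symmetric function of the $z_j$.
\end{proof}

The same eigenfunctions were used by Jiang and Matsumoto \cite{jm} to bound
moments of traces. The variables $\alpha_k$ differ from traces in that they
depend on the ordering of the levels.

\paragraph{The number variance.}
Unfold the levels to $t_j=N\theta_j/2\pi$, and let $\Sigma^2(L)$ be the variance
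of the number of levels in a uniformly placed interval of length $L$. Let
$g(t)=j-t$ for $t_j\le t<t_{j+1}$, which is a function of period $N$.
Integrating between consecutive levels gives, for any constant $c$,
\[
 \int_0^N(g-c)^2\dd t=\sum_j\Big[\big(j-\tfrac12-t_j-c\big)^2+\frac1{12}\Big]\ .
\]
The average of $(g(t+L)-g(t))^2$ over $t$ and $L$ is $2/N$ times the minimum of
this expression over $c$. For $\beta>0$, Theorem \ref{circle} therefore yields
\begin{equation}
 \frac1N\int_0^N\Sigma^2(L)\dd L=\frac16+\frac N{2\pi^2}\sum_{k=1}^{N-1}\E|\alpha_k|^2
 \le\frac16+\frac2{\beta\pi^2}H_{N-1}\ .
\end{equation}

\paragraph{The power spectrum.}
Let $s_j=t_{j+1}-t_j$ be the spacings, let $\xi_k=2\pi k/N$, and for real $v_j$
put $\hat v(\xi)=\sum_jv_je^{ij\xi}$. Equation (\ref{infrared}) implies
\begin{equation}\label{spacings}
 \E\Big(\sum_jv_j(s_j-1)\Big)^2\le\frac1N\sum_{k=1}^{N-1}|\hat v(\xi_k)|^2\,
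 4\sin^2\frac{\xi_k}2\cdot\frac2{\beta\,\xi_k(2\pi-\xi_k)}\ .
\end{equation}
The unfolded ensembles converge to the ${\rm Sine}_\beta$ process of unit
density \cite{ks}. For finitely supported $v$, Fatou's lemma carries
(\ref{spacings}) over to the spacings seen from a typical point of this process,
with the sum replaced by $\int_0^{2\pi}\!\dd\xi/2\pi$.

Thus, for every $\beta>0$, the spacings of ${\rm Sine}_\beta$ have a spectral
density. The power spectrum of the levels, which is this density divided by
$4\sin^2(\xi/2)$, is at most $2/(\beta\xi(2\pi-\xi))$ at almost every frequency.
This is an upper bound of the $1/f$ form proposed in \cite{relano}. In
particular, for every $n\ge1$,
\begin{equation}
 \Var(s_1+\dots+s_n)\le\frac2{\beta\pi^2}\big[\log(2\pi n)+\gamma-{\rm Ci}(2\pi n)\big]\ ,
\end{equation}
where $\gamma$ is Euler's constant and ${\rm Ci}$ is the cosine integral. The
right side has the form of the approximate number variance found in \cite{ajp},
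with $2\pi n$ in place of $\pi L/2$.

\section{Discussion and Conclusions}

The linear spectrum is derived in \cite{ajp} from the fact that the Hessian at
equilibrium preserves the spans of the vectors (\ref{powers}). Away from
equilibrium the Hessian loses this property, but the same spans still contain
the gradients of all slowly relaxing observables. This is why the weights $1/k$
survive at every temperature. Theorem \ref{main} even covers $\beta=0$, that is,
independent Gaussian levels. There is no conflict with the quadratic spectrum
found in \cite{ajp} for uncorrelated levels, which refers to an unfolded
sequence without harmonic confinement.

Two questions remain open here. On the line we have proved
$\omega_1+\dots+\omega_k\le H_k$ and, for $\beta\ge1$, $\omega_k\le K/k$. We
have not proved $\omega_k\le1/k$, which would be the full analogue of Theorem
\ref{circle}. Also, the basis in Theorem \ref{convex} comes from a transport map
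and is not explicit. We do not know whether it can be taken to be the basis
$q_k(x)$ of Theorem \ref{main}.

\end{document}
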